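\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\b{\boldsymbol}
\def\D{\mathcal{D}}
\def\M{\mathcal{M}}
\def\A{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[The $\ast$-inverse problem across zeros of the diagonal]{The $\ast$-inverse problem across zeros of the diagonal: A necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lanczos-like algorithm of Giscard and Pozza for time-ordered exponentials divides by kernels of two time variables with respect to a Volterra-type product $\ast$. The known inverses are defined only away from the zeros of the leading coefficient of the kernel. We consider smooth kernels, separable or not, whose leading coefficient has only zeros of finite order. This includes every nonzero real-analytic kernel. We prove that such a kernel has a two-sided causal distributional inverse on the whole time interval if and only if an explicit algebraic condition holds at each zero. Simple zeros always satisfy it. The kernels satisfying the condition are all invertible in one associative algebra of distributions. The others are zero divisors on some subinterval, and this happens already for a quadratic polynomial. An example shows that the hypothesis on the zeros cannot be omitted.
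\end{abstract}

\maketitle

\section{Introduction: $\ast$-Inverses and Their Singularities}
\subsection{Context}
The time-ordered exponential of a matrix $\tilde{\mathsf A}(t')$ is the propagator of the system $\mathsf U'=\tilde{\mathsf A}\mathsf U$. Giscard and Pozza \cite{GP23} compute it by a Lanczos-like algorithm whose scalars are distributions of two times, multiplied by a product $\ast$. Every step divides by one of these scalars. The main theorem of \cite{GP20}, with its corollary, gives a formula for the $\ast$-inverse of $\tilde f(t',t)\Theta(t'-t)$ when $\tilde f$ is smooth and separable and $\tilde f(t,t)\not\equiv0$. The formula is defined off an exceptional set containing the zeros of $\tilde f(t,t)$, and the inverse is said to exist almost everywhere.

Separability was dropped in \cite[Lemma 3.2]{GP21}, again with an almost everywhere conclusion. Ryckebusch, Bouhamidi and Giscard \cite{RBG} studied the invertible kernels as a Fr\'echet Lie group. Haghany and Kassaian \cite{HK} determined the units of the algebra of smooth kernels: they are the kernels whose leading coefficient vanishes nowhere.

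These results do not say what happens across a zero. A $\ast$-product integrates over all times between $t$ and $t'$, so a single zero affects every pair of times on opposite sides of it. There the integrals in $f^{\ast-1}\ast f$ may diverge. We decide exactly when an inverse exists across zeros of finite order.

Our local analysis has classical sources. The reduction of a Volterra equation with vanishing diagonal to a singular differential equation goes back to Volterra and Lalesco \cite{La}. Solutions issuing from such a point were constructed in weighted spaces by Magnitskii \cite{Mag}; see \cite{FF} for regular singular points in the complex domain. Lemma~\ref{lem:right} below uses that method. The idea that the formal exponential solutions govern a differential operator on smooth functions and distributions is found in Kannai \cite{Ka} and Malgrange \cite{Mal}. What we add is the continuation through the zeros, the resulting criterion for two-sided inversion, and an algebra containing the inverses.

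\subsection{$\ast$-Product}
Let $I$ be an open interval and $\Theta$ the Heaviside function. We write $\D(I)$ for the space of kernels
\[
f(t',t)=\tilde f(t',t)\Theta(t'-t)+\sum_{j=0}^{N}a_j(t')\delta^{(j)}(t'-t),
\]
with $\tilde f\in C^\infty(I\times I)$ and $a_j\in C^\infty(I)$ complex-valued. It is an associative algebra with unit $\delta$ for the product
\[
(f_2\ast f_1)(t',t)=\int_I f_2(t',\tau)f_1(\tau,t)\,d\tau .
\]
A subscript $+$ (respectively $-$) on a function space means vanishing near the left (respectively right) end of $I$. Kernels act on $C^\infty_+$ by $(fu)(t')=\int f(t',t)u(t)\,dt$, and $\ast$ is composition. Thus $\delta'$ is the derivative $\partial$, and $\Theta=\partial^{-1}$. We often omit $\ast$ and identify $a(t')\delta$ with multiplication by $a$.

The transpose $f^T(t',t)=f(t,t')$ acts on $C^\infty_-$. By duality $f$ acts on distributions vanishing near the left end of $I$. If such a distribution $u$ is smooth near a point, then so is $fu$. For $f=\tilde f\Theta$ the same holds with $C^n$ in place of smooth.

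We define coefficients of negative index by
\[
a_{-1-j}(t):=(-1)^j\tilde f^{(0,j)}(t,t),\qquad j\ge0 .
\]
Integration by parts shows that the $j$th coefficient of $f\partial^n$ is $a_{j-n}$, for all integers $j,n$. If there is a largest $m$ with $a_m\not\equiv0$, we call $a_m$ the \emph{leading coefficient}. We say that $f$ has \emph{finite type} if $m$ exists and all zeros of $a_m$ have finite order. The zeros are then isolated. Every nonzero kernel with real-analytic data has finite type. For the kernels in the main theorem of \cite{GP20}, $m=-1$ and $a_m(t)=\tilde f(t,t)$.

A distribution $G$ on $I\times I$ is \emph{causal} if it is supported in $t\le t'$. It then maps $C_+^\infty$ to distributions vanishing near the left end, so the compositions $f\ast G$ and $G\ast f$ are defined. We call $G$ a \emph{causal inverse} of $f$ if both equal $\delta$.

\subsection{Breakdowns of the $\ast$-Lanczos algorithm}
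Let $\mathsf A=\tilde{\mathsf A}(t')\Theta$ and $\b w^H\b v=1$. The first coefficient that the algorithm inverts is
\begin{equation}\label{eq:beta}
\beta_1=\b w^H\mathsf A^{\ast2}\b v-(\b w^H\mathsf A\b v)^{\ast2}.
\end{equation}
The almost everywhere results suggest that only a vanishing coefficient can stop the algorithm. On a whole interval this is false: we give a $3\times3$ polynomial matrix for which $\beta_1$ is a nonzero zero divisor. Our main result, Theorem~\ref{thm:main}, shows that for kernels of finite type, being a zero divisor on a subinterval is the only obstruction to a causal inverse. It also detects this obstruction from Taylor coefficients.

In \S\ref{InversesSection} we first define the stability condition. We construct the algebra of inverses in \S\ref{sec:alg}, study a single zero in \S\ref{sec:local}, and prove the theorem, followed by examples, in \S\ref{sec:main}. Green's functions are discussed in \S\ref{sec:green}.

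\section{Existence and non-existence of $\ast$-inverses}\label{InversesSection}
If $a_m$ has no zero, then $f\partial^{-m}=a_m(\delta-\tilde k\Theta)$ with $\tilde k$ smooth. The Neumann series then inverts $f$ in $\D(I)$. This is classical; see \cite[Proposition 2]{HK}.

Now let $t_0$ be a zero of $a_m$ of order $\nu\ge1$. Put $x=t-t_0$, $\rho=|x|$ and $\theta=x\partial$. We have
\begin{equation}\label{eq:P}
P:=f\partial^{\nu-m}=L+R,\qquad L=\sum_{j=0}^{\nu}a_{m-j}\partial^{\nu-j},\qquad R=\tilde r\Theta,
\end{equation}
with $\tilde r$ smooth. Near $t_0$, write $L=c\,(\theta^\nu+b_1\theta^{\nu-1}+\dots+b_\nu)$. Here $c=a_m/x^\nu$ is smooth and nonzero, and each $x^\nu b_j$ is smooth.

A monic differential operator over the field $\C((x))$ of formal Laurent series is a product of first-order operators over $\C((x^{1/p}))$ for some integer $p\ge1$ \cite[Theorem 3.1]{PS}. Replacing the $b_j$ by their Laurent series, we therefore have
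\begin{equation}\label{eq:fact}
c^{-1}L=(\theta-\lambda_\nu)\cdots(\theta-\lambda_1),\qquad\lambda_k\in\C((x^{1/p})).
\end{equation}
Fix one such factorization; Theorem~\ref{thm:main} will show that the choice does not matter. The \emph{polar part} $\omega_k$ is the sum of the terms of $\lambda_k$ with negative exponent. We call a polar part $\omega$
\begin{itemize}
\item \emph{neutral} if $\omega=iq(1/x)$ with $q$ a real polynomial, possibly zero;
\item \emph{damped} if $\omega=iq(1/x)-\gamma x^{-\ell}+(\text{poles of order less than }\ell)$, with $q$ a real polynomial, $\gamma>0$ and $\ell$ an odd positive integer.
\end{itemize}
We say that $f$ is \emph{stable at $t_0$} if each $\omega_k$ is neutral or damped. This is a condition on the Taylor series of $a_m,\dots,a_{m-\nu}$ at $t_0$.

To evaluate fractional powers we choose a \emph{branch} $\arg x=n\pi$, with $n$ even to the right of $t_0$ and odd to the left.

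\begin{lemma}\label{lem:sign}
If $\omega$ is neutral or damped, then $\re(\omega/x)\le0$ for small $\rho$ on every branch. Otherwise there are a branch and numbers $\gamma,\ell>0$ such that $\re(\omega/x)\ge\gamma\rho^{-1-\ell}$ for small $\rho$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, write $\omega=\sum\gamma_\ell x^{-\ell}$. On the $n$th branch,
\[
\re(\omega/x)=\sum_\ell\gamma_{\ell,n}\,\rho^{-1-\ell},\qquad\gamma_{\ell,n}=\re\big(\gamma_\ell e^{-i\pi n(\ell+1)}\big).
\]
For $\gamma_\ell\ne0$, the sequence $(\gamma_{\ell,n})_n$ vanishes only if $\gamma_\ell$ is imaginary and $\ell$ is an integer. As $\omega$ is not neutral, there is a largest $\ell$ for which it does not vanish. If $\ell$ is not an odd integer, the sequence is periodic with mean zero, so it takes a positive value. If $\ell$ is an odd integer, it is the constant $\re\gamma_\ell$, which is positive because $\omega$ is not damped.
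\end{proof}

\subsection{An algebra of singular kernels}\label{sec:alg}
Let $\cS$ be the linear span of the functions of $x\ne0$
\[
e^{iq(1/x)}\,x^\mu(\log x)^k,
\]
where $q$ is a real polynomial with $q(0)=0$, $\mu\in\C$, $k\ge0$ is an integer, and $\arg x\in\{0,\pi\}$. We call such a function a \emph{monomial} of \emph{phase} $q$ and \emph{weight} $\re\mu$. The space $\cS$ is closed under products and differentiation. A monomial of given phase extends to a $C^n$ function if its weight is large enough.

\begin{lemma}\label{lem:S}
\textup{(i)} If $u\in\cS+C^n$ near $0$ and $u=0$ for $x<0$, then $u$ is $C^n$ near $0$.

\textup{(ii)} Let $\omega$ be a polar part, $\mu\in\C$, $s\in\cS$ and $K>0$. There is $S\in\cS$ such that $(\theta-\omega-\mu)S-s$ is a combination of monomials of weight greater than $K$, with phases occurring in $s$. The weights in $S$ are at least the least weight in $s$.
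\end{lemma}
\begin{proof}
(i) Let $s$ be a nontrivial combination of monomials. Let $\alpha$ be its least weight and $k$ the highest power of the logarithm at that weight. As $x=-e^{-\tau}\to0^-$,
\[
s=\rho^\alpha(\log\rho)^k\big(F(\tau)+o(1)\big),\qquad F=\sum_jc_je^{i\psi_j},\qquad\psi_j=q_j(-e^\tau)-\tau\im\mu_j,
\]
with $c_j\neq0$ and distinct $\psi_j$. For $j\ne l$, the derivative of $\psi_j-\psi_l$ is eventually monotone and bounded away from zero. Integrating by parts, the mean of $|F|^2$ over $[0,T]$ tends to $\sum|c_j|^2>0$. Hence $F\not\to0$. So if $s\to0$ from the left, then $\alpha>0$, and $s\to0$ from the right as well.

Now write $u=s+\eta$ with $\eta\in C^n$, moving the Taylor polynomial of $\eta$ into $s$. For $j\le n$, the function $s^{(j)}\in\cS$ tends to $0$ from the left, hence from both sides. Thus $s$ is $C^n$.

(ii) Treat each phase separately. Conjugating by $e^{iq(1/x)}$ changes $\omega$ into another polar part, so we may assume $q=0$. If $\omega=0$, then $\theta-\mu$ maps each space $x^\beta\C[\log x]$ onto itself. Otherwise let $\gamma x^{-\ell}$ be the leading term of $\omega$. The choice $S=-\gamma^{-1}x^\ell s$ leaves an error whose least weight exceeds that of $s$ by at least a fixed positive amount. Repeat with the error.
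\end{proof}

Let $\M=\M(I)$ consist of the functions $u$, smooth off a closed discrete subset of $I$, such that for every $t_0\in I$ and every $n$ we have $u\in\cS+C^n$ near $t_0$, in the variable $x=t-t_0$. Functions agreeing off a discrete set are identified.

\begin{lemma}\label{lem:M}
The space $\M$ is closed under differentiation and products. Each $u\in\M$ has a primitive in $\M$, unique up to a constant. On a compact subinterval, an iterated primitive of high enough order is continuous.
\end{lemma}
\begin{proof}
Closure under differentiation is clear. Let $u,v\in\M$, and write $u=s+\eta$ near $t_0$, with $\eta\in C^N$ vanishing to order $N$. Each derivative of $v$ is bounded by a power of $\rho$, so $\eta v\in C^n$ for large $N$. With $s$ now fixed, decompose $v=s_1+\eta_1$ in the same way, to an order so high that $s\eta_1\in C^n$. Then $uv-ss_1\in C^n$.

Next let $u-s\in C^n$. Lemma~\ref{lem:S}(ii), applied to $\theta S=xs$, gives $S$ with $S'-s\in C^n$. Then $S+\int(u-S')$ is a local primitive in $\cS+C^n$. Two local primitives in $\cS+C^0$ differ by a constant on each side of $t_0$, and by Lemma~\ref{lem:S}(i) the two constants agree. So any one of them lies in $\cS+C^n$ for all $n$, and the local primitives glue along $I$. Passing from $s$ to $S$ raises the least weight by at least one, which proves the last claim.
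\end{proof}

Define integrals of elements of $\M$ as differences of values of a primitive. This is a finite part in the sense of Hadamard, and it is the usual integral for continuous functions. Put
\[
\langle u,v\rangle=\int_Iuv,\qquad u\in\M_+,\ v\in\M_- .
\]
Integration by parts is valid. By the last claim of Lemma~\ref{lem:M}, integration against test functions makes each $u\in\M$ a distribution. This identification is injective, and it respects differentiation and multiplication by smooth functions. For instance $1/x$ becomes $(x+i0)^{-1}$.

\begin{lemma}\label{lem:act}
Every $f\in\D(I)$ preserves $\M_+$, its transpose preserves $\M_-$, and $\langle fu,v\rangle=\langle u,f^Tv\rangle$.
\end{lemma}
\begin{proof}
For differential operators and for $\Theta$ this follows from Lemma~\ref{lem:M}. For $\tilde f\Theta$, expand
\begin{equation}\label{eq:taylor}
\tilde f(t',t)=\sum_{j<K}f_j(t')(t-t_0)^j+\tilde f_K(t',t)(t-t_0)^K.
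\end{equation}
The operators $f_j\,\Theta\,x^j$ preserve $\M_+$. For large $K$ the function $x^Ku$ is $C^n$ near $t_0$, and so is its image under $\tilde f_K\Theta$. Also $fu$ is smooth wherever $u$ is. Hence $fu\in\M_+$. The transpose is treated in the same way.

For the identity, write $f=\Theta^K(\partial^Kf\partial^K)\Theta^K$. Choose $K$ so that $\Theta^Ku$ and $(\Theta^T)^Kv$ are continuous near the compact interval where their supports can meet. Now use integration by parts for the differential part of $\partial^Kf\partial^K\in\D(I)$, and Fubini's theorem for its integral part.
\end{proof}

Let $\A(I)$ be the set of linear maps $G:\M_+\to\M_+$ with two properties:
\begin{itemize}
\item if $u$ vanishes to the left of a point, so does $Gu$;
\item there is a map $G^T:\M_-\to\M_-$ with $\langle Gu,v\rangle=\langle u,G^Tv\rangle$.
\end{itemize}
It is an associative algebra under composition, and it contains $\D(I)$.

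Its elements are causal distributions. Indeed, $\langle G\phi,\psi\rangle=\langle\phi,G^T\psi\rangle$ is separately continuous in the test functions $\phi,\psi$. The Schwartz kernel theorem \cite[Theorem 5.2.1]{Ho} gives a kernel on $I\times I$, which is causal by the first property. The kernel determines $G$: if it vanishes, then $G\phi=0$ for all test functions, so $G^Tv=0$ for all $v\in\M_-$, and so $G=0$.

\subsection{Crossing a single zero}\label{sec:local}
In this subsection $P=L+R$, where $R=\tilde r\Theta$ and $L$ is any smooth differential operator of order $\nu\geq1$ whose leading coefficient vanishes to order exactly $\nu$ at $x=0$. We keep the notation of \eqref{eq:fact} and fix a branch.

Let $\lambda_k^\circ$ be a truncation of the series $\lambda_k$. Put $y_1=u$ and $y_{k+1}=(\theta-\lambda_k^\circ)y_k$. Then
\[
c^{-1}Lu=y_{\nu+1}+\sum_{k\le\nu}\varepsilon_ky_k ,
\]
where each $\varepsilon_k$ is an integer power of $\rho$ times a smooth function of $\rho^{1/p}$. The $\varepsilon_k$ are fixed differential polynomials in the $b_j$ and the $\lambda_j^\circ$. Their formal series vanish when $\lambda_j^\circ$ is replaced by $\lambda_j$. So $\varepsilon_k=O(\rho)$ if we truncate at a high enough order. The equation $Pu=g$ is then equivalent, on the chosen side, to the following system for $\b y=(y_1,\dots,y_\nu)$:
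\begin{equation}\label{eq:sys}
\theta\b y=\big(\Omega+\mathsf H+\rho^{1/p}\mathsf B\big)\b y+c^{-1}(g-Ry_1)\,\b e_\nu .
\end{equation}
Here $\Omega=\operatorname{diag}(\omega_k)$, the matrix $\mathsf H$ is constant and upper triangular, and $\mathsf B$ is a smooth function of $\rho^{1/p}$.

\begin{lemma}\label{lem:right}
Fix a branch on the right, and let $d$ be the number of $k$ with $\re\omega_k\to+\infty$ as $x\to0^+$. For small $\epsilon$, the operator $P$ maps the space of smooth functions on $(-\epsilon,\epsilon]$ that vanish for $x\le0$ onto itself, with a kernel of dimension $d$.
\end{lemma}
\begin{proof}
Call these $d$ indices amplified. For the others, $\re\omega_k\le0$ near $0$. Write \eqref{eq:sys} as $\theta\b y=\Omega\b y+E\b y+c^{-1}g\,\b e_\nu$, and let
\[
\|\b y\|_\sigma=\sup_{0<x\le\epsilon}x^{-\sigma}\max_k|y_k(x)|.
\]
Then $\|E\b y\|_\sigma\le C\|\b y\|_\sigma$, with $C$ independent of $\sigma>0$ and of small $\epsilon$. Fix $\sigma>C$. Take $\epsilon$ so small that $\re\omega_k\ge2\sigma$ on $(0,\epsilon]$ for amplified $k$. Define
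\[
\phi_k(x)=\exp\int_\epsilon^x\omega_k(\xi)\frac{d\xi}{\xi},\qquad(T\b F)_k(x)=\phi_k(x)\int_{x_k}^x\frac{F_k(\xi)}{\phi_k(\xi)}\frac{d\xi}\xi ,
\]
with $x_k=\epsilon$ for amplified $k$ and $x_k=0$ otherwise. The ratio $|\phi_k(x)/\phi_k(\xi)|$ is at most $(x/\xi)^{2\sigma}$ in the first case and at most $1$ in the second. Hence $\|T\b F\|_\sigma\le\sigma^{-1}\|\b F\|_\sigma$.

The amplified $\phi_k$ are $O(x^N)$ for all $N$, and the others have modulus at least $1$. So the solutions of \eqref{eq:sys} of finite norm are those of
\[
\b y=T\big(E\b y+c^{-1}g\,\b e_\nu\big)+\sum_{k\text{ amplified}}z_k\phi_k\b e_k,\qquad z\in\C^d .
\]
By contraction there is exactly one for each $z$, and $z_k=y_k(\epsilon)$.

Let $\sigma'>\sigma$. On a shorter interval, suited to $\sigma'$, the same $\b y$ solves an equation of this form, which is a contraction for both norms. By uniqueness, $\|\b y\|_{\sigma'}<\infty$. Thus $\b y=O(x^N)$ for all $N$. Differentiating \eqref{eq:sys} gives the same bound for all derivatives, so $u=y_1$ extends smoothly by zero. Conversely, a smooth $u$ vanishing for $x\le0$ gives a $\b y$ of finite norm.
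\end{proof}

The next lemma carries a solution from the past up to the zero and beyond it.

\begin{lemma}\label{lem:left}
Suppose that every $\omega_k$ is neutral or damped, and let $\epsilon$ be small. Let $g\in\M_+$. Let $u$ be smooth for $x<0$ and zero for $x\le-\epsilon$, with $Pu=g$ for $x<0$. Then $u$ is the restriction of an element of $\M_+$.
\end{lemma}
\begin{proof}
We use the branch $\arg x=\pi$.

\emph{Step 1: polynomial growth.} Choose $N>0$ with $g=O(\rho^{-N})$, and put $W(x)=\rho^{-N}+\sup_{\xi\le x}|\b y(\xi)|$. Since $\re(\omega_k/x)\le0$, variation of constants in each row of \eqref{eq:sys} gives
\[
W(x)\le\epsilon^{-N}+C\int_{-\epsilon}^xW(\xi)\frac{d\xi}{|\xi|}.
\]
By Gronwall's inequality, $\b y=O(\rho^{-C})$.

\emph{Step 2: asymptotic classes.} Let $X_\sigma$ be the space of continuous functions on $[-\epsilon,0)$ that lie in $\cS+O(\rho^\tau)$ for every $\tau<\sigma$. Let $X_\infty=\bigcap_\sigma X_\sigma$. We claim:
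\begin{enumerate}
\item[(A)] multiplication by a smooth function of $\rho^{1/p}$ preserves $X_\sigma$, and $\rho^\beta X_\sigma=X_{\sigma+\beta}$ for real $\beta$;
\item[(B)] if $\omega$ is neutral or damped, $\mu\in\C$, $v$ is $C^1$ and $(\theta-\omega-\mu)v\in X_\sigma$, then $v\in X_\sigma$;
\item[(C)] for any smooth $\tilde r$, the map $v\mapsto\int_{-\epsilon}^x\tilde r(x,\xi)v(\xi)\,d\xi$ sends $X_\sigma$ into $X_{\sigma+1}$.
\end{enumerate}
Claim (A) follows from Taylor's formula.

For (B), fix $\tau<\sigma$ with $\tau\ne\re\mu$. By Lemma~\ref{lem:S}(ii), after subtracting an element of $\cS$ from $v$, we may assume $(\theta-\omega-\mu)v=O(\rho^\tau)$. Let $\phi\ne0$ solve the homogeneous equation. If $\omega$ is neutral, then $\phi$ is a multiple of a monomial, and $\theta(v/\phi)=O(\rho^{\tau-\re\mu})$. Integrating gives $v\in\C\phi+O(\rho^\tau)$. If $\omega$ is damped, then $\re\omega\to+\infty$ on the left. Hence $|\phi(x)/\phi(\xi)|\le|x/\xi|^{\tau+1}$ for $\xi\le x<0$ close to $0$, and variation of constants gives $v=O(\rho^\tau)$.

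For (C), first let $v=O(\rho^\tau)$. If $\tau<-1$, the integral is $O(\rho^{\tau+1})$. If $\tau>-1$, it differs by $O(\rho^{\tau+1})$ from the smooth function $\int_{-\epsilon}^0\tilde r(x,\xi)v(\xi)\,d\xi$. Next let $v\in\cS$, and expand $\tilde r$ as in \eqref{eq:taylor}. The finite sum contributes an element of $X_\infty$, by (A) and by (B) with $\omega=\mu=0$. The remainder falls under the first case, with $\tau$ as large as we wish. This proves (C).

\emph{Step 3: bootstrap.} Suppose that all $y_k$ lie in $X_\sigma$; Step 1 provides such a $\sigma$. Since $g\in X_\infty$, claims (A) and (C) show that the components of
\[
\rho^{1/p}\mathsf B\b y+c^{-1}(g-Ry_1)\b e_\nu
\]
lie in $X_{\sigma+1/p}$. As $\mathsf H$ is triangular, (B) gives $y_k\in X_{\sigma+1/p}$ successively for $k=\nu,\dots,1$. Therefore all $y_k$ lie in $X_\infty$. Differentiating \eqref{eq:sys} and using (A) and (C) again, we find by induction that all derivatives of $u$ lie in $X_\infty$.

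\emph{Step 4: extension.} For each $n\geq1$, write $u^{(n)}=s+O(\rho)$ with $s\in\cS$. Applying Lemma~\ref{lem:S}(ii) $n$ times gives $S_n\in\cS$ with $(u-S_n)^{(n)}=O(\rho)$. So $u-S_n$ is $C^n$ up to $x=0$. Continue it to the right by its Taylor polynomial and add $S_n$. This gives a function $U_n\in\cS+C^n$, smooth off $0$ and equal to $u$ for $x<0$.

By Lemma~\ref{lem:S}(i), $d_n=U_{n+1}-U_n$ is $C^n$, and it vanishes for $x\le0$. We now sum as in Borel's lemma. Let $\chi$ be a test function equal to $1$ near $0$. Choose $\epsilon_n\to0$ so that $d_n\chi(x/\epsilon_n)$ has $C^{n-1}$ norm at most $2^{-n}$. Then
\[
U=U_1+\sum_{n\geq1}d_n\,\chi(x/\epsilon_n)
\]
is smooth off $0$, equals $u$ for $x<0$, and differs from each $U_n$ by a $C^{n-1}$ function. Hence $U\in\M_+$.
\end{proof}

\subsection{$\ast$-inverses of kernels of finite type}\label{sec:main}
We first solve the equation $fu=g$.

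\begin{proposition}\label{prop:bij}
Let $f$ have finite type. Suppose that at each zero of its leading coefficient there are integers $n_1,n_2$ such that $\partial^{n_1}f\partial^{n_2}$ is an operator $P$ as in \S\ref{sec:local}, with all polar parts neutral or damped. Then $f$ is a bijection of $\M_+(J)$ for every open interval $J\subseteq I$.
\end{proposition}
\begin{proof}
Powers of $\partial$ are bijections of $\M_+$ that preserve vanishing to the left of a point. So near a zero we may replace $f$ by $P$. By Lemma~\ref{lem:sign}, we have $d=0$ in Lemma~\ref{lem:right}.

\emph{Injectivity.} Suppose $fu=0$ with $u\ne0$, and let $t_0$ be the least point of the support of $u$. By Lemma~\ref{lem:S}(i), $u$ is smooth near $t_0$. If $a_m(t_0)\ne0$, then $f$ is invertible near $t_0$. Otherwise Lemma~\ref{lem:right} applies. In both cases $u=0$ near $t_0$, a contradiction.

\emph{Surjectivity.} Let $g\in\M_+(J)$. Let $t_0$ be the supremum of the $b$ for which $fu=g$ is solvable in $\M_+(J\cap(-\infty,b))$. By injectivity these solutions patch to a solution $u$ on $J\cap(-\infty,t_0)$. Suppose that $t_0\in J$. It suffices to produce a solution that goes beyond $t_0$.

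The function $u$ is smooth near every point $b<t_0$ at which $g$ is smooth and $a_m\ne0$. To see this, take a cutoff $\chi$ equal to $1$ near $b$ and supported in an interval without zeros of $a_m$. Then $f(\chi u)=g-f((1-\chi)u)$ is smooth near $b$, and we apply the inverse of $f$ on that interval. Thus $u$ is smooth on $[t_0-\epsilon,t_0)$ for small $\epsilon$.

Now take a smooth $\chi$ equal to $1$ near $(-\infty,t_0-\epsilon]$ and to $0$ on $[t_0-\epsilon/2,\infty)$. Replace $u$ by $(1-\chi)u$ and $g$ by $g-f(\chi u)$. We may thus assume that $u$ and $g$ vanish for $t\le t_0-\epsilon$.

If $a_m(t_0)\ne0$, the inverse of $f$ on $(t_0-2\epsilon,t_0+\epsilon)$ gives the required solution. Otherwise Lemma~\ref{lem:left} extends $u$ to some $U\in\M_+$. The error $g-PU$ lies in $\M_+$ and vanishes for $t<t_0$. By Lemma~\ref{lem:S}(i) it is smooth near $t_0$. Lemma~\ref{lem:right} then gives a smooth $v$, zero for $t\le t_0$, such that $P(U+v)=g$ up to a point beyond $t_0$.
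\end{proof}

We call $f$ a \emph{zero divisor} if $f\ast h=0$ or $h\ast f=0$ for some $h\ne0$.

\begin{theorem}\label{thm:main}
Let $f\in\D(I)$ have finite type. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is stable at every zero of its leading coefficient.
\item[(b)] $f$ is invertible in the algebra $\A(I)$.
\item[(c)] $f$ has a causal inverse on $I\times I$.
\item[(d)] There is no open interval $J\subseteq I$ such that the restriction of $f$ is a zero divisor in $\D(J)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with time reversal. Put
\[
u^\dagger(t)=\overline{u(-t)},\qquad f^\dagger(t',t)=\overline{f(-t,-t')}.
\]
The first map preserves $\cS$, because $\overline{\log(-x)}=\log x-i\pi$. So it maps $\M_-(I)$ onto $\M_+(-I)$. The second reverses $\ast$-products, fixes $\partial$, preserves finite type, and satisfies $(f^Tv)^\dagger=f^\dagger v^\dagger$.

With $P$ as in \eqref{eq:P}, we have $P^\dagger=\partial^{\nu-m}f^\dagger=L^\dagger+R^\dagger$. This is an operator as in \S\ref{sec:local} at the point $-t_0$. Since $\theta^\dagger=-\theta-1$, the factorization \eqref{eq:fact} gives
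\[
L^\dagger=(-1)^\nu(\theta+1+\lambda_1^\dagger)\cdots(\theta+1+\lambda_\nu^\dagger)\,c^\dagger .
\]
Moving $c^\dagger$ to the left changes each factor by a power series. The polar parts of $L^\dagger$ are therefore the $-\omega_k^\dagger$. They satisfy
\begin{equation}\label{eq:rev}
\re\frac{-\omega_k^\dagger(x)}{x}=\re\frac{\omega_k(-x)}{-x},
\end{equation}
where the $n$th branch on the left-hand side corresponds to the $(1-n)$th on the right-hand side.

(a)$\Rightarrow$(b). By \eqref{eq:rev} and Lemma~\ref{lem:sign}, Proposition~\ref{prop:bij} applies to both $f$ and $f^\dagger$. So $f$ is a bijection of $\M_+$ and $f^T$ is a bijection of $\M_-$. By Lemma~\ref{lem:act}, $(f^T)^{-1}$ is a transpose of $f^{-1}$. If $g$ vanishes to the left of $b$, so does $f^{-1}g$, by injectivity on $I\cap(-\infty,b)$. Hence $f^{-1}\in\A(I)$.

(b)$\Rightarrow$(c). The elements of $\A(I)$ are causal distributions, and $C_+^\infty\subset\M_+$.

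(c)$\Rightarrow$(d). A product of causal kernels at $(t',t)$ involves only times in $[t,t']$. So a causal inverse $G$ restricts to a causal inverse on $J\times J$. Let $h\in\D(J)$ and $\phi\in C^\infty_+(J)$. If $f\ast h=0$, then $h\phi=Gfh\phi=0$. If $h\ast f=0$, then $h\phi=hfG\phi=0$. In both cases $h=0$.

(d)$\Rightarrow$(a). Suppose that $f$ is not stable at $t_0$. By Lemma~\ref{lem:sign}, $\re(\omega_k/x)\ge\gamma\rho^{-1-\ell}$ for some $k$ on some branch.

Assume first that this branch is on the right. Then $d\geq1$ in Lemma~\ref{lem:right}. So on a small interval $J\ni t_0$ there is a smooth $u\ne0$, zero for $t\le t_0$, with $Pu=0$. Take a nonzero test function $\psi$ on $J$ supported in $t<t_0$. The kernel $h=u(t')\psi(t)$ is smooth and supported in $t<t'$, so $h\in\D(J)$. We have $P\ast h=0$, that is, $f\ast(\partial^{\nu-m}h)=0$, with $\partial^{\nu-m}h\neq0$.

If the branch is on the left, \eqref{eq:rev} lets us apply this argument to $P^\dagger$. We get $h\ne0$ with $h\ast P=0$, and hence $h\ast f=0$.
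\end{proof}

\begin{remark}
The algebra $\A(I)$ does not depend on $f$. Inverses of different stable kernels can therefore be added and multiplied associatively, and $(f_2\ast f_1)^{\ast-1}=f_1^{\ast-1}\ast f_2^{\ast-1}$. In the unstable case no other regularization can succeed, since a zero divisor in $\D(J)$ has no inverse in any associative ring containing $\D(J)$.
\end{remark}

In the most common cases no factorization has to be computed. The following criteria cover all simple and double zeros.

\begin{corollary}\label{cor:crit}
Let $f$ have finite type, and let $t_0$ be a zero of $a_m$ of order $\nu$.
\begin{enumerate}
\item[(i)] If $a_{m-j}=O(\rho^{\nu-j})$ for $0<j<\nu$, then $f$ is stable at $t_0$. In particular, $\tilde f\Theta$ has a causal inverse whenever $\tilde f$ is smooth and $\tilde f(t,t)$ has only simple zeros.
\item[(ii)] If $\nu\ge2$ and $a_{m-1}(t_0)\ne0$, then $f$ is stable at $t_0$ if and only if $\re(a_{m-1}/a_m)\ge-C/\rho$ near $t_0$ for some $C$. For real $f$, this means that $\nu$ is even and $a_{m-1}/a_m>0$ near $t_0$.
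\end{enumerate}
\end{corollary}
\begin{proof}
Let $\ell_k\ge0$ be the pole order of $\lambda_k$. Multiply \eqref{eq:fact} on the left by $x^{\ell_1+\dots+\ell_\nu}$ and set $x^{1/p}=0$ in the coefficients. Since $\theta x^\ell=x^\ell(\theta+\ell)$, the result is a nonzero polynomial in $\theta$, whose degree is the number of $k$ with $\ell_k=0$. In particular, $\sum\ell_k$ is the largest pole order among $1,b_1,\dots,b_\nu$.

In case (i) the $b_j$ have no poles, so all $\omega_k$ vanish. In case (ii) the largest pole order is $\nu-1$, and it is attained by $b_1=x\,a_{m-1}/a_m-\binom\nu2$. The polynomial then has degree $\nu-1$, so exactly one $\omega_k$ is nonzero. As $\sum\lambda_k=-b_1$, it equals $-x\,a_{m-1}/a_m+O(1)$. Apply Lemma~\ref{lem:sign}.
\end{proof}

\begin{example}
The kernel $f=(t'-2t)\Theta$, considered in \cite{GP20}, has a simple zero at $0$. Integration by parts gives $f=-\Theta^2\,t\,\partial$. Its inverse in $\A(\mathbb R)$ is
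\[
f^{\ast-1}=-\Theta\ast\big((t'+i0)^{-1}\delta\big)\ast\delta''.
\]
\end{example}

\begin{example}\label{ex:kappa}
For $\kappa\in\C$, let
\[
f_\kappa=\big(t'^2+\kappa(t'-t)\big)\Theta=(t^2\partial+\kappa)\,\Theta^2 .
\]
Every $f_\kappa$ satisfies the hypotheses of \cite{GP20}. Here $a_{-1}=t^2$ and $a_{-2}=\kappa$. By Corollary~\ref{cor:crit}, $f_\kappa$ has a causal inverse on an interval containing $0$ if and only if $\re\kappa\ge0$. The polar part $-\kappa/x$ is damped for $\re\kappa>0$ and neutral for $\re\kappa=0$.

For $\kappa=-1$ the obstruction is explicit. Let $u(t)=e^{-1/t}$ for $t>0$ and $u(t)=0$ for $t\le0$. Then $t^2u'=u$. Hence $f_{-1}\ast\big(u''(t')\psi(t)\big)=0$ for every test function $\psi$ supported in $t<0$.
\end{example}

\begin{example}
Take $\b v=\b w=\b e_1$ and
\[
\tilde{\mathsf A}(t)=\begin{bmatrix}0&t^2-t&1\\1&0&0\\t&0&0\end{bmatrix}.
\]
Then \eqref{eq:beta} gives $\beta_1=\big((t^2-t)\Theta+\Theta\,t\big)\Theta=f_{-1}\ast\Theta$. This is nonzero, but it is a zero divisor on every open interval containing $0$. So the $\ast$-Lanczos algorithm breaks down at its first division on such an interval.

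In general, the coefficient $a_{-2}$ of $\beta_1$ is $\b w^H\tilde{\mathsf A}^2\b v-(\b w^H\tilde{\mathsf A}\b v)^2$, and the higher ones vanish. If this function has only simple zeros, Corollary~\ref{cor:crit} shows that $\beta_1$ is invertible in $\A(I)$.
\end{example}

\begin{example}\label{ex:flat}
Finite type cannot be omitted from Theorem~\ref{thm:main}, even for separable kernels with a single zero. Let $\phi(t)=e^{-1/t^2}$ and $f=\phi(t')\Theta$ on $\mathbb R$. Since $\phi$ vanishes only at $0$ and the coefficients of kernels are continuous, $f$ satisfies (d). It does not satisfy (c): solving $fu=\psi$ with $\psi=1$ near $0$ would extend $e^{1/t^2}$ to a distribution near $0$.

In fact $f$ has no inverse in any associative ring that contains $\D(\mathbb R)$ and has the same unit. Otherwise $\phi=f\partial$ would be invertible there. Let $\phi_\pm$ be the smooth functions equal to $\phi$ for $\pm t>0$ and to zero elsewhere, and put $e=\phi^{-1}\phi_+$. The element $\phi^{-1}$ commutes with all smooth functions, so
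\[
\partial e-e\partial=\phi^{-2}(\phi\phi_+'-\phi'\phi_+)=0 .
\]
Thus $e$ commutes with $\Theta=\partial^{-1}$. It follows that $\phi_+\Theta\phi_-=\phi\,\Theta\,e\phi_-=0$, because $\phi_+\phi_-=0$. But the kernel of $\phi_+\Theta\phi_-$ is $\phi_+(t')\phi_-(t)$, which is not zero.
\end{example}

\section{Consequences for the Green's function inverse problem}\label{sec:green}
Given a kernel $G$, the inverse problem of \cite[\S3]{GP20} asks for an operator $D_G$ having $G$ as its fundamental solution. Let $G\in\D(I)$ have finite type, and ask that $D_G$ be a causal distribution with $D_G\ast G=G\ast D_G=\delta$. By Theorem~\ref{thm:main}, such an operator exists exactly when $G$ is stable at each zero of its leading coefficient.

On an interval $J$ without such zeros, $G$ is a bijection of $C^\infty_+(J)$. There $D_G$ must be the classical inverse, which is a differential operator plus a Volterra operator, as in \cite{GP20}. In the stable case the theorem thus joins these local inverses into a single distribution on $I\times I$.

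The theorem can also be read in the direct sense. Let $f$ be a differential or Volterra integro-differential operator of finite type. It has a two-sided retarded Green's function if and only if it is stable at each zero. In that case Proposition~\ref{prop:bij} shows that $fu=g$ has exactly one solution $u\in\M_+$ for every $g\in\M_+$. This includes Volterra equations of the first kind whose kernel is smooth and has only simple zeros on the diagonal.

\section{Conclusion}
For smooth kernels of finite type, and so for all nonzero real-analytic kernels, we have characterized the existence of a causal $\ast$-inverse on the whole time interval. It exists precisely when every polar part at every zero is neutral or damped, and it can then be taken in the algebra $\A(I)$. Separability is not needed. It is also not sufficient, even for polynomials.

Two cases lie outside the theorem. The first is that of kernels not of finite type, where Example~\ref{ex:flat} shows that a further obstruction appears. The second is that of general elements of $\A(I)$. These may arise in the $\ast$-Lanczos algorithm after a division by a coefficient with zeros, and we give no criterion for inverting them.

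\end{document}
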